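# Sharp Concentration of Add-Constant Estimators in KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the KL loss of an add-constant estimator can exceed its expectation. Let $n$ be the sample size and $L=\log(1/\delta)$. For every distribution on $k$ symbols, with probability $1-\delta$ the excess is at most $\sqrt{2\operatorname{Var}(\mathrm{KL})\,L}+(L\log L+O(L))/n$. The variance is that of the loss itself and is $O(\min(n,k)/n^2)$. Both leading constants are optimal. A refinement of this bound gives the worst-case deviation up to a factor $1+o(1)$ as $n\to\infty$ and $\delta\to0$, with no relation assumed between $n$, $k$ and $\delta$.

## 1 Introduction

Let $p$ belong to the set $\Delta_k$ of distributions on $[k]$, and let $N_i$ count the occurrences of $i$ among $n$ independent draws from $p$. An estimate $\hat p$ incurs the loss
$$\mathrm{KL}(p\|\hat p)=\sum_i p_i\log(p_i/\hat p_i).$$
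The expectation of this loss is well understood for the standard estimators. This paper asks by how much the loss can exceed its expectation with probability $\delta$. Throughout, $\delta\le1/e$ and $L=\log(1/\delta)\ge1$.

**Add-constant estimators.** For $t>0$, the add-$t$ estimator is
$$\hat p^{\,t}_i=\frac{N_i+t}{n+kt}.$$
It is the Laplace estimator for $t=1$ and the Krichevsky–Trofimov estimator for $t=1/2$. We fix $t$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on $t$ and may change from line to line.

**Expected loss and concentration bounds.** The Laplace estimator satisfies $\mathbb E\,\mathrm{KL}(p\|\hat p^1)\le(k-1)/n$ [11]. For general $t$, Shang [12] finds the expected loss at each $p$ up to a constant factor. Following the tail bounds of [2, 6], Canonne, Sun and Suresh [5] proved that with probability at least $1-\delta$,
$$\mathrm{KL}(p\|\hat p^1)\le \mathbb E\,\mathrm{KL}(p\|\hat p^1)+\frac{6\sqrt k\log^{5/2}(4k/\delta)+311}{n}+\frac{160k}{n^{3/2}}.\tag{1}$$
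They also showed that the factor $\sqrt k$ is needed. To our knowledge, (1) is still the best bound centered at the expectation. Mourtada [10] later proved that, for $n\ge 12$ and $e^{-n/6}<\delta<e^{-2}$, with probability at least $1-4\delta$,
$$\mathrm{KL}(p\|\hat p^1)\le110000\,\frac{k+L\log L}{n},\tag{2}$$
and that this order is optimal for the Laplace estimator. Estimators that depend on $\delta$ can do better [7, 10]. Bound (2) gives no information about fluctuations smaller than $k/n$.

Our main result strengthens both (1) and (2).

**Theorem 1 (Main theorem, short form of Theorem 2).** *For all $n,k$ and $p\in\Delta_k$, with probability at least $1-\delta$,*
$$\mathrm{KL}(p\|\hat p^{\,t})\le\mathbb E\,\mathrm{KL}(p\|\hat p^{\,t})+\sqrt{2\operatorname{Var}\big(\mathrm{KL}(p\|\hat p^{\,t})\big)L}+\frac{L\log L+CL}{n}.$$
*In particular, for the Laplace estimator,*
$$\mathrm{KL}(p\|\hat p^1)\le\mathbb E\,\mathrm{KL}(p\|\hat p^1)+\frac{2\sqrt{\min(n,k)L}+L\log L+CL}{n}.\tag{3}$$

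Compared with (1), the factor $\log^{5/2}(k/\delta)$ becomes $\sqrt L$, the term $k/n^{3/2}$ disappears, and the bound adapts to $p$. It also covers every $t>0$, an extension left open in [5].

The result is sharp in two senses. First, the variance term is asymptotically attained by *every* distribution when $1\ll L\ll n^2\operatorname{Var}(\mathrm{KL})$ (Theorem 3). Second, we find the worst-case deviation with its exact leading constant in all regimes of $n$, $k$ and small $\delta$ (Theorem 4). We also prove the formula $\operatorname{Var}(\mathrm{KL})\sim k/(2n^2)$ for uniform $p$ and $1\ll k\ll n$, which [5] derived heuristically (Proposition 1).

*Remark.* For the reversed divergence, with the empirical distribution as first argument, Agrawal [1] proved deviations of order $(\sqrt{kL}+L)/n$. Our loss has heavier tails, because a symbol of substantial mass may be absent from the sample. The large deviation results of Mirakhmedov [8] for power divergences require an index greater than $-1$, whereas our loss is a smoothed version of index $-1$.

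One consequence of (3) is that the constant $110000$ in (2) can be replaced by $1+o(1)$ as $k+L\to\infty$. This is optimal when $k+L=o(n)$ (Corollary 1).

## 2 Analysis sketch

Put $\lambda_i=np_i$. Sums over $i$ range over the symbols with $p_i>0$. Define
$$H=\sum_i\lambda_i\log(N_i+t),\qquad D=\mathbb EH-H,\qquad\sigma^2=\operatorname{Var}D.$$
Then $D=n(\mathrm{KL}-\mathbb E\,\mathrm{KL})$. We add a subscript $p$ when the distribution needs to be specified. The proof has three steps.

**Step 1: identify the mean and variance under Poisson sampling.** As in [5], we use independent counts $N_i'\sim\operatorname{Poi}(\lambda_i)$ and add a term linear in their total $S=\sum_iN_i'$. We optimize the coefficient of this term, as is classical in limit theorems for multinomial sums [9]. Let $H'=\sum_i\lambda_i\log(N_i'+t)$ and
$$g_{\lambda,c}(x)=cx-\lambda\log(x+t).$$
With $c_*=\operatorname{Cov}(H',S)/n$ and $s^2=\operatorname{Var}H'-nc_*^2$,
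$$\sum_i\operatorname{Var}g_{\lambda_i,c}(N_i')=s^2+n(c-c_*)^2.\tag{4}$$

**Lemma 1.** *We have $|\mathbb EH-\mathbb EH'|\le C$, $|\sigma^2-s^2|\le C$ and $|c_*|\le C$. Moreover,*
$$C^{-1}\,\#\{i:\lambda_i\ge1\}\le s^2\le C\min(n,k).$$

**Step 2: tame the heavy tail.** Missing a symbol costs about $\lambda\log\lambda$ and has probability about $e^{-\lambda}$. So $D$ has no exponential moment bounded uniformly in $n$. We deal with this by increasing the smoothing constant of frequent symbols, in the analysis only. For $\tau\geq t$, let
$$F_{\lambda,\tau}(x)=x-\lambda-(\lambda+\tau)\log\frac{x+\tau}{\lambda+\tau}=\int_\lambda^x\frac{y-\lambda}{y+\tau}\,dy\ \ge0.$$
Then
$$g_{\lambda,c}(x)=\text{const}+\Big(c-\frac{\lambda}{\lambda+t}\Big)x+\frac{\lambda}{\lambda+t}F_{\lambda,t}(x).\tag{5}$$
Fix $M\ge1$ and $\kappa\in[1,1+2t/M]$. For $\lambda\le M$, set $\tilde g_{\lambda,c}=g_{\lambda,c}$. For $\lambda>M$, set $\tau=t\lambda/M$ and
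$$\tilde g_{\lambda,c}=g_{\lambda,c}+\frac{\lambda}{\lambda+t}\big(\kappa F_{\lambda,\tau}-F_{\lambda,t}\big).$$
Comparing integrands gives
$$F_{\lambda,\tau}\le F_{\lambda,t}\ \text{ on }[0,\infty),\qquad F_{\lambda,t}\le(1+2t/M)F_{\lambda,\tau}\ \text{ on }[\lambda/2,\infty).\tag{6}$$
For a vector $x$ of counts, define
$$T_c(x)=\sum_i\big(\tilde g_{\lambda_i,c}(x_i)-\mathbb E g_{\lambda_i,c}(N_i')\big),\qquad T=T_{c_*}.$$
If $\tilde g$ were replaced by $g$, then $T(N)$ would equal $\mathbb EH'-H=D+O(1)$. Hence (6) yields
$$D\le T(N)+C\quad\text{if }\kappa=1+2t/M\text{ and }N_i\ge\lambda_i/2\text{ whenever }\lambda_i>M,\tag{7}$$
$$D\ge T(N)-C\quad\text{if }\kappa=1.\tag{8}$$
The modified statistic has a nearly Gaussian Laplace transform up to $\theta\approx1/\log M$.

**Lemma 2.** *There is $K\ge1$, depending only on $t$, with the following property. If $0<\theta\le1/K$, $\theta^{-2}\le M\le e^{1/\theta-K}$ and $|c-c_*|\le1$, then*
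$$\log\mathbb Ee^{\theta T_c(N')}=\frac{\theta^2}{2}\big(s^2+n(c-c_*)^2\big)\big(1+O(\theta)\big).$$

**Step 3: return to $n$ samples.** Conditioning on $S=n$, as in [5], costs a factor of order $\sqrt n$ in probability. Our modification keeps each $e^{\theta\tilde g}$ a positive mixture of exponentials. For such functions the transfer costs nothing, as Lemma 3 shows.

Lemmas 1 and 2 are proved in the appendix.

## 3 Analysis

We begin with the transfer. It is an elementary instance of comparing a sum with its accompanying Poisson law; see Borisov [3] for general inequalities of that kind.

**Lemma 3.** *For every $\theta>0$ there is a finite positive measure $\omega$ on $(0,\infty)$ such that, for all real $b$,*
$$\mathbb Ee^{\theta T(N)}=\int y^n\,d\omega,\qquad\mathbb Ee^{\theta T(N')+bS}=\int e^{n(e^by-1)}\,d\omega.$$
*In particular, $\mathbb Ee^{\theta T(N)}\le\mathbb Ee^{\theta T(N')}$.*

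*Proof.* Each $e^{\theta\tilde g_{\lambda,c}(x)}$ is a positive multiple of a function
$$e^{\beta x}(x+\tau)^{-A}=\frac1{\Gamma(A)}\int_0^\infty(e^{\beta-u})^x\,u^{A-1}e^{-\tau u}\,du$$
with $A,\tau>0$. So $e^{\theta T(x)}$ is the integral of $\prod_iz_i^{x_i}$ against a finite positive measure in $z$. Let $\omega$ be the image of that measure under $y=\sum_ip_iz_i$. The two identities follow from
$$\mathbb E\prod_iz_i^{N_i}=y^n,\qquad\mathbb E\prod_i(e^bz_i)^{N_i'}=e^{n(e^by-1)}.$$
The inequality follows from $y\le e^{y-1}$. ∎

To state the full result, let $\ell=1+\log L$ and
$$\Phi(\sigma,L)=\begin{cases}\sigma\sqrt{2L}&\text{if }\sigma\ge\ell\sqrt{2L},\\ L\ell+\sigma^2/(2\ell)&\text{otherwise.}\end{cases}$$
Elementary calculus gives
$$\Phi(\sigma,L)=\min_{0<\theta\le1/\ell}\Big(\frac{\theta\sigma^2}{2}+\frac L\theta\Big)=\max_{0\le u\le1}\Big(\sigma\sqrt{2uL}+(1-u)L\ell\Big).\tag{9}$$
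So $\Phi\le\sigma\sqrt{2L}+L\ell$, and $\Phi$ is nondecreasing and $\sqrt{2L}$-Lipschitz in $\sigma$.

**Theorem 2.** *For all $n,k$, $p\in\Delta_k$ and $L\ge1$,*
$$\Pr\big(D>\Phi(\sigma,L)+CL\big)\le e^{-L}.$$

*Proof.* For a large constant $K'$, set
$$\theta=\min\Big(\frac{\sqrt{2L}}s,\frac1{\ell+K'}\Big),\qquad M=e^{1/\theta-K},\qquad\kappa=1+\frac{2t}M.$$
If $K'$ is large enough, then $\theta\le1/K$ and $M\ge\max(\theta^{-2},16L)$. Also $\theta^2s^2\le2L$.

By the binomial Chernoff bound and Lemma 1, the condition on the counts in (7) fails with probability at most
$$Cs^2e^{-M/8}\le2CL\theta^{-2}e^{-M/8}\le\theta e^{-L}\cdot2CM^{5/2}e^{-M/16}\le\frac\theta2e^{-L}.$$
The last step holds for large $K'$ because $M\ge e^{K'-K}$.

By Lemmas 2 and 3 and Markov's inequality,
$$T(N)\le\frac{\theta s^2}2+C\theta^2s^2+\frac{L+\theta}\theta$$
except with probability $e^{-L-\theta}\le(1-\theta/2)e^{-L}$. Together with (7), this shows that with probability at least $1-e^{-L}$,
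$$D\le\frac{\theta s^2}2+\frac L\theta+CL.$$
The minimum in (9) for $\Phi(s,L)$ is attained at $\theta_1=\min(\sqrt{2L}/s,1/\ell)$. Since $\theta\le\theta_1$ and $1/\theta\le1/\theta_1+K'$, the right side is at most $\Phi(s,L)+CL$. Finally, $|s-\sigma|\le C$ by Lemma 1, so $\Phi(s,L)\le\Phi(\sigma,L)+C\sqrt L$. ∎

It remains to evaluate the variance. Let $V_{n,k}=\max_{p\in\Delta_k}\sigma_p^2$. For $Y\sim\operatorname{Poi}(\lambda)$, let
$$v(\lambda)=\operatorname{Var}\big(Y-\lambda\log(Y+t)\big).$$

**Proposition 1.**

(a) *$C^{-1}\min(n,k)-C\le V_{n,k}\le C\min(n,k)$, and $V_{n,k-1}\ge V_{n,k}-C$ for $k\ge2$.*

(b) *If $t=1$, then $\sigma_p^2\le2\sum_i(1-e^{-np_i})+C\le2\min(n,k)+C$.*

(c) *If $k\to\infty$ and $n/k\to\infty$, then $V_{n,k}\sim k\sup_\lambda v(\lambda)$, and $\sigma_p^2\sim k/2$ for uniform $p$.*

The proof is in Appendix B. Theorem 1 follows from Theorem 2 and part (b).

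## 4 Lower bound

Let $Q(p,\delta)=\min\{x:\Pr(D_p>x)\le\delta\}$. Note that $\Pr(D_p\ge x)>\delta$ implies $Q(p,\delta)\ge x$. Limits in this section are taken along arbitrary sequences of $(n,k,p,\delta)$, with $t$ fixed.

**Theorem 3.** *If $L\to\infty$ and $L/\sigma_p^2\to0$, then $Q(p,\delta)\ge(1-o(1))\,\sigma_p\sqrt{2L}$.*

Combined with Theorem 2, this gives $Q(p,\delta)\sim\sigma_p\sqrt{2L}$ whenever $L\to\infty$ and $\sigma_p\ge\ell\sqrt{2L}$.

*Proof.* By Lemma 1, $s\sim\sigma_p$ and $L=o(n)$. Take $\theta=\sqrt{2L}/s\to0$, $M=\theta^{-3}$ and $\kappa=1$. We first show that for every fixed $u>0$,
$$\log\mathbb Ee^{u\theta T(N)}=(u^2+o(1))L.\tag{10}$$

Put $\vartheta=u\theta$. Lemma 2 eventually applies at $\vartheta$ and gives (10) with $N'$ in place of $N$. Take $\omega$ from Lemma 3 at $\vartheta$, and let $\bar{\mathbb E}$ denote expectation under the probability measure proportional to $e^{n(y-1)}d\omega$. Then
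$$\frac{\mathbb Ee^{\vartheta T(N)}}{\mathbb Ee^{\vartheta T(N')}}=\bar{\mathbb E}\,e^{-n(y-1-\log y)}\le1.\tag{11}$$
For $|b|\le\vartheta$ we have $\vartheta T_{c_*+b/\vartheta}(N')=\vartheta T(N')+b(S-n)$. Apply Lemma 2 at $c_*+b/\vartheta$ and at $c_*$, and subtract. By Lemma 3,
$$\log\bar{\mathbb E}\,e^{n(e^b-1)(y-1)}=\frac{nb^2}2-n(e^b-1-b)+O(\vartheta^3s^2+\vartheta nb^2)=O(\vartheta^3s^2+\vartheta nb^2).$$
Since $s^2\le Cn$, there is a constant $c_0>0$ such that $\zeta=c_0\vartheta s/\sqrt n\le\vartheta/2$. Taking $b=\log(1\pm\zeta)$ gives
$$\bar{\mathbb E}\,e^{n\zeta|y-1|}\le2e^{C\vartheta^3s^2}.$$
By Markov's inequality, with probability at least $1/2$ under this measure,
$$\sqrt n\,|y-1|\le C\Big(\vartheta^2s+\frac1{\vartheta s}\Big)=o(\sqrt L).$$
On that event, $y=1+o(1)$ and $n(y-1-\log y)=o(L)$. So the ratio (11) is $e^{-o(L)}$, which proves (10).

We finish with the usual tilting argument from the Gärtner–Ellis theorem. Let $X=\theta T(N)/L$, fix $\varepsilon\in(0,1/2)$, and put $u=1-\varepsilon$. Under the law tilted by $e^{uLX}$, Chernoff's bound and (10) at $u\pm\varepsilon/2$ show that $|X-2u|\le\varepsilon$ with probability tending to one. Undoing the tilt,
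$$\Pr(X\ge2u-\varepsilon)\ge e^{(u^2-u(2u+\varepsilon)+o(1))L}=e^{-(1-\varepsilon+o(1))L},$$
which eventually exceeds $\delta$. On this event, (8) gives $D\ge(1-3\varepsilon/2)s\sqrt{2L}-C$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

The second source of large deviations is a single unobserved symbol, which is the mechanism behind Mourtada's lower bound [10]. The next lemma shows that the two effects add.

**Lemma 4.** *Let $q\in\Delta_{k-1}$, $\pi\in[0,1)$, $p=(\pi,(1-\pi)q)$ and $\lambda_0=n\pi$. For every real $x$,*
$$\Pr\big(D_p\ge\lambda_0\log\lambda_0-C(1+\lambda_0)+(1-\pi)x\big)\ge(1-\pi)^n\Pr(D_q\ge x).$$

*Proof.* Let $m(\lambda)=\mathbb E\log(Y+t)$ for $Y\sim\operatorname{Poi}(\lambda)$. Since $\mathbb E(Y+1)^{-1}\le1/\lambda$, Jensen's inequality gives $m(\lambda)\ge\log\lambda-C$. Also
$$m'(\lambda)=\mathbb E\log\Big(1+\frac1{Y+t}\Big)\le\frac C\lambda.$$
Using Lemma 1 for $p$ and for $q$, and $(1-\pi)\log\frac1{1-\pi}\le\pi$, we obtain
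$$\begin{aligned}\mathbb EH_p&\ge\lambda_0m(\lambda_0)+(1-\pi)\sum_inq_i\,m\big((1-\pi)nq_i\big)-C\\&\ge\lambda_0\log\lambda_0+(1-\pi)\mathbb EH_q-C(1+\lambda_0).\end{aligned}$$
The first symbol is unobserved with probability $(1-\pi)^n$. Given that event, $H_p$ has the law of $\lambda_0\log t+(1-\pi)H_q$. ∎

**Theorem 4.** *Let $k\ge2$ and $\Lambda=n(1-\delta^{1/n})$. If $n\to\infty$ and $\delta\to0$, then*
$$\sup_{p\in\Delta_k}Q(p,\delta)=(1+o(1))\,\Phi\big(\sqrt{V_{n,k}},\Lambda\big).$$

Here $\Lambda\asymp\min(L,n)$, and $\Lambda\sim L$ when $L=o(n)$. By Proposition 1, the worst-case deviation of the loss therefore has order $(\sqrt{\min(n,k)\Lambda}+\Lambda\log\Lambda)/n$. The maximum in (9) divides the probability budget between a Gaussian fluctuation and one large jump. A similar competition is known for i.i.d. sums with semiexponential tails [4].

*Proof.* Write $V=V_{n,k}$. By passing to subsequences, it suffices to treat two cases.

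*Case 1: $L/n\to0$.* By (9), we may replace $\Lambda$ with $L$. The upper bound is Theorem 2, since $\Phi\ge L\ell$ and $\ell\to\infty$.

For the lower bound, suppose first that $V/(L\ell^2)\to0$, so that $\Phi\sim L\ell$. Apply Lemma 4 with $q$ a point mass, $x=0$ and $(1-\pi)^n=e^{1-L}$. Then $\lambda_0\sim L$, and $Q(p,\delta)\ge(1-o(1))L\ell$.

Otherwise, we may assume that $V/(L\ell^2)$ is bounded away from zero. Then so is the maximizer $u=\min(1,V/(2L\ell^2))$ in (9). Proposition 1(a) provides $q\in\Delta_{k-1}$ with $\sigma_q^2\ge V-C$. Since $uL\to\infty$ and $uL/\sigma_q^2\to0$, Theorem 3 gives
$$\Pr(D_q\ge x)>e^{-uL}\quad\text{for some }x\ge(1-o(1))\sqrt{2uLV}.$$
Apply Lemma 4 with $(1-\pi)^n=e^{-(1-u)L}$. Then $\pi\to0$, $\lambda_0=(1-u)L+o(L)$, and $\lambda_0\log\lambda_0\ge\lambda_0\log L-L$. Therefore
$$Q(p,\delta)\ge(1-o(1))\sqrt{2uLV}+(1-u)L\ell-o(L\ell)=(1-o(1))\,\Phi(\sqrt V,L).$$

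*Case 2: $\Lambda/n\to\rho\in(0,1]$.* Since $V\le Cn$, we have $\Phi(\sqrt V,\Lambda)\sim\rho n\log n$. The point-mass construction above now has $\lambda_0\sim\rho n$, which gives the lower bound.

For the upper bound, let $R=\log n$ and $J=\{i:\lambda_i+t>R(N_i+t)\}$. By Jensen's inequality,
$$D\le\sum_i\lambda_i\log\frac{\lambda_i+t}{N_i+t}\le n\log R+np(J)\log(1+n/t).\tag{12}$$
This suffices if $\rho=1$. Otherwise, fix $\rho'\in(\rho,1)$. The set $J$ receives at most $n/R$ samples. It is contained in the deterministic set $\{i:\lambda_i>(R-1)t\}$, which has $o(n)$ elements. A union bound over subsets gives, uniformly in $p$,
$$\Pr(p(J)\ge\rho')\le2^{o(n)}\Pr\big(\operatorname{Bin}(n,\rho')\le n/R\big)\le(1-\rho')^ne^{o(n)}.$$
This is eventually smaller than $\delta=(1-\rho)^ne^{o(n)}$. So (12) gives $Q(p,\delta)\le(\rho'+o(1))n\log n$. Let $\rho'\downarrow\rho$. ∎

**Corollary 1.** *Let $t=1$, $k\ge2$ and $k+L\to\infty$. The supremum over $p$ of the $(1-\delta)$-quantile of $\mathrm{KL}(p\|\hat p^1)$ is at most $(1+o(1))(k+L\log L)/n$. If also $k+L=o(n)$, it is asymptotically equal to $(k+L\log L)/n$.*

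*Proof.* The upper bound follows from (3) and $\mathbb E\,\mathrm{KL}\le k/n$, because $L+\sqrt{kL}=o(k+L\log L)$. For the lower bound, take $p=(\pi,1-\pi,0,\dots,0)$ with $(1-\pi)^n=e^{1-L}>\delta$. When the first symbol is unobserved,
$$n\,\mathrm{KL}=n\log\frac{n+k}{n+1}+n\pi\log\big((n+1)\pi\big)+n(1-\pi)\log(1-\pi).$$
Since $n\pi=(1+o(1))(L-1)$, this is $(1+o(1))(k+L\log L)$. ∎

## 5 Conclusion

The KL loss of an add-constant estimator obeys a Bernstein-type inequality with its own variance and a second term $L\log L/n$. The refined form $\Phi$ gives the exact first-order worst-case deviation. We have not computed the constant in the lower-order term $CL$. Its dependence on $t$ would matter for smoothing constants that vary with $n$ or $\delta$.

## A Poisson estimates

Let $Y\sim\operatorname{Poi}(\lambda)$ and $\Delta h(x)=h(x+1)-h(x)$. The identity $\mathbb E[Yh(Y)]=\lambda\mathbb Eh(Y+1)$ gives
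$$\operatorname{Cov}(h(Y),Y)=\lambda\mathbb E\Delta h(Y),\qquad\mathbb E\frac\lambda{Y+1}=1-e^{-\lambda},\qquad\mathbb E\frac{\lambda^2}{(Y+1)(Y+2)}=\Pr(Y\ge2).\tag{13}$$
We also use
$$\frac{\lambda^2}2\big(\mathbb E\Delta^2h(Y)\big)^2\le\operatorname{Var}h(Y)\le\lambda\,\mathbb E\big(\Delta h(Y)\big)^2.\tag{14}$$
The upper bound is the Poisson Poincaré inequality. The lower bound is Cauchy–Schwarz against $(Y-\lambda)^2-Y$, which has variance $2\lambda^2$ and covariance $\lambda^2\mathbb E\Delta^2h(Y)$ with $h(Y)$.

We have $\Delta^2g_{\lambda,c}(x)=-\lambda\log(1-(x+t+1)^{-2})\ge\lambda(x+t+1)^{-2}$. So (14) and Jensen's inequality imply, for every $c$,
$$\operatorname{Var}g_{\lambda,c}(Y)\ge\frac12\Big(\frac\lambda{\lambda+t+1}\Big)^4\ge\frac1C\qquad(\lambda\ge1).\tag{15}$$

The next lemma compares $F$ with the Chernoff exponent, a device also used in [1]. The coefficient $1$ of the logarithm in its hypothesis is what produces the sharp coefficient of $L\log L$.

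**Lemma 5.** *Let $\mu\ge1/2$, $\tau\ge t$, $Y\sim\operatorname{Poi}(\mu)$ and $F=F_{\mu,\tau}(Y)$. If $0\le\eta\le1/(\log(1+\mu/\tau)+9)$, then*
$$\mathbb E\Big[\Big(1+F+\frac{(Y-\mu)^2}\mu\Big)^4e^{\eta F}\Big]\le C.$$

*Proof.* Let $I(x)=\int_\mu^x\log(y/\mu)\,dy$. Chernoff's bound gives $\Pr(Y=x)\le e^{-I(x)}$ and $\Pr(I(Y)\ge z)\le2e^{-z}$.

For $y\ge\mu/2$ we have $|y-\mu|/y\le2|\log(y/\mu)|$. Hence $F_{\mu,\tau}\le2I$ on $[\mu/2,\infty)$. Also $I(x)\ge(x-\mu)^2/(2\max(x,\mu))$, which implies $(x-\mu)^2/\mu\le4I+8I^2$. So the event $Y\ge\mu/2$ contributes at most $C\,\mathbb E[(1+I(Y))^8e^{I(Y)/4}]\le C$.

Now let $x=u\mu$ with $0\le u<1/2$. Then $I(x)\ge\mu/8$ and $F_{\mu,\tau}(x)\le\mu r$, where
$$r=\log\frac{\mu+\tau}{x+\tau}\le\min\Big(\log\frac1u,\ \log\Big(1+\frac\mu\tau\Big)\Big).$$
We have $\mu=I(x)+\mu u(1+\log\frac1u)$, where the last term is zero at $u=0$. Moreover $u\log\frac1u\,(1+\log\frac1u)\le1/e+4/e^2<1$. Therefore
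$$F_{\mu,\tau}(x)\le rI(x)+\mu\le\big(\log(1+\mu/\tau)+8\big)I(x),$$
and so
$$\Pr(Y=x)\,e^{\eta F_{\mu,\tau}(x)}\le\exp\Big(-\frac{\mu}{8(\log(1+\mu/t)+9)}\Big).$$
This decays faster than any power of $\mu$. The number of such $x$ and the remaining factor in the expectation are both polynomially bounded in $\mu$. ∎

## B Proofs of Lemma 1 and Proposition 1

**Bounds on $s^2$ and $c_*$.** Let $Y\sim\operatorname{Poi}(\lambda)$ and $d(x)=\log(1+1/(x+t))$, and set
$$w(\lambda)=\operatorname{Cov}(g_{\lambda,1}(Y),Y)=\lambda\big(1-\lambda\mathbb Ed(Y)\big).$$
Since $|d(x)-1/(x+1)|\le C/((x+1)(x+2))$, (13) gives $|w(\lambda)|\le C\min(\lambda,1)$.

We also have $v(\lambda)\le C\min(\lambda,1)$. For $\lambda\le1$ this follows from $|g_{\lambda,1}(x)-g_{\lambda,1}(0)|\le Cx$. For $\lambda>1$ it follows from (5) and Lemma 5 with $\eta=0$.

Expanding the left side of (4) around $c=1$ gives
$$c_*=1-\frac1n\sum_iw(\lambda_i),\qquad s^2=\sum_iv(\lambda_i)-\frac1n\Big(\sum_iw(\lambda_i)\Big)^2.\tag{16}$$
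Thus $|c_*|\le C$ and $s^2\le C\min(n,k)$. The lower bound on $s^2$ follows from (4) and (15).

**Comparison of means.** Let $\nu$ be the image of the measure $e^{-tu}du/u$ on $(0,\infty)$ under $\alpha=1-e^{-u}$. Frullani's formula reads
$$\log(1+x/t)=\int\big(1-(1-\alpha)^x\big)\,\nu(d\alpha).$$
Uniformly in $\lambda>0$,
$$\int\lambda\alpha\,e^{-\lambda\alpha/4}\,\nu(d\alpha)\le C.\tag{17}$$
Indeed, for $u\le1$ we have $u/2\le\alpha\le u$, so this range contributes at most $8$. The range $u>1$ has finite mass and a bounded integrand.

For $z\in[0,n]$, put $\varphi(z)=(1-z/n)^n$ and $\epsilon(z)=\varphi(z)-e^{-z}$. We have the standard bound $|\epsilon(z)|\le z^2e^{-z}/n$. Since $\epsilon'(z)=-\epsilon(z)-(z/n)(1-z/n)^{n-1}$, also $|\epsilon'(z)|\le Ce^{-z/2}/n$. By (17),
$$|\mathbb EH-\mathbb EH'|\le\sum_i\lambda_i\int|\epsilon(\lambda_i\alpha)|\,\nu(d\alpha)\le C.$$

**Comparison of variances.** For symbols $i,j$ and $\alpha,\gamma\in(0,1)$, write $x=\lambda_i\alpha$, $y=\lambda_j\gamma$ and $r=\mathbf 1_{i=j}\,xy/\lambda_i$. The multinomial generating function gives
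$$\operatorname{Cov}\big((1-\alpha)^{N_i},(1-\gamma)^{N_j}\big)=\varphi(x+y-r)-\varphi(x+y-xy/n)=:G_{ij}.$$
For Poisson counts this covariance is $e^{-x-y}(e^r-1)$, and $\operatorname{Cov}((1-\alpha)^{N_i'},S)=-xe^{-x}$. Put $G_{ij}'=e^{-x-y}(e^r-1-xy/n)$. Then
$$\sigma^2-s^2=\sum_{i,j}\lambda_i\lambda_j\iint(G_{ij}-G'_{ij})\,\nu(d\alpha)\,\nu(d\gamma),$$
where
$$G_{ij}-G_{ij}'=\epsilon(x+y-r)-\epsilon(x+y-xy/n)-e^{-x-y}\big(e^{xy/n}-1-xy/n\big).$$
Both arguments of $\epsilon$ lie in $[\max(x,y),n]$. The bound on $\epsilon'$ and the inequality $e^z-1-z\le z^2e^z/2$ for $z\ge0$ give
$$|G_{ij}-G_{ij}'|\le C\,xy\,e^{-(x+y)/4}\Big(\frac{\mathbf 1_{i=j}}{n\lambda_i}+\frac1{n^2}\Big).$$
By (17),
$$|\sigma^2-s^2|\le C\Big(\sum_i\frac{\lambda_i}n+\sum_{i,j}\frac{\lambda_i\lambda_j}{n^2}\Big)=2C.$$
This proves Lemma 1. ∎

**Proof of Proposition 1.** By Lemma 1, we may work with $s^2$.

(a) The upper bound is in Lemma 1. For the lower bound, take $p$ uniform on $\min(n,k)$ symbols. Merging two symbols changes $s^2$ in (16) by $O(1)$, because $v$ and $w$ are bounded and $|\sum_iw(\lambda_i)|\le Cn$. This proves the last claim.

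(b) For $t=1$ we have $1/(x+2)\le d(x)\le((x+1)(x+2))^{-1/2}$. Hence $\lambda^2\mathbb Ed(Y)^2\le1$ and
$$\lambda\mathbb Ed(Y)\ge\mathbb E\frac Y{Y+1}=1-\frac{1-e^{-\lambda}}\lambda.$$
By (14), $v(\lambda)\le\lambda\mathbb E(1-\lambda d(Y))^2\le2(1-e^{-\lambda})$. Now use (16).

(c) By (16), $s^2=\sum_iv(\lambda_i)+O(k^2/n)=\sum_iv(\lambda_i)+o(k)$. Any fixed $\lambda$ can eventually be assigned to $k-1$ of the symbols, so $V_{n,k}\sim k\sup v$.

As $\lambda\to\infty$, the central limit theorem and Taylor's formula show that $F_{\lambda,t}(Y)$ converges in law to $\chi_1^2/2$. Its fourth moment is bounded by Lemma 5, so its variance tends to $1/2$. The linear term in (5) at $c=1$ has variance tending to zero. Thus $v(\lambda)\to1/2$, which settles the uniform case. ∎

## C Proof of Lemma 2

Fix $\lambda>0$ and $Y\sim\operatorname{Poi}(\lambda)$. Write $g=g_{\lambda,c}(Y)$ and $\tilde g=\tilde g_{\lambda,c}(Y)$. By Lemma 1, $|c|\le C$. By independence and (4), it suffices to prove
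$$\log\mathbb Ee^{\theta(\tilde g-\mathbb Eg)}=\frac{\theta^2}2\operatorname{Var}g+O(\theta^3\operatorname{Var}g).\tag{18}$$
The constants below do not depend on $K$, which is chosen last.

**The case $\lambda\le1$.** Here $\tilde g=g$. Write $g_0=g-g_{\lambda,c}(0)=\gamma Y+\lambda r(Y)$, where
$$\gamma=c-\lambda\log(1+1/t),\qquad r(x)=x\log(1+1/t)-\log(1+x/t).$$
Then $|\gamma|\le C$, $r(0)=r(1)=0<r(2)$, and $0\le r(x)\le Cx$ for integers $x\ge0$. In the formula $\operatorname{Var}h(Y)=\sum_{x<y}\Pr(Y=x)\Pr(Y=y)(h(y)-h(x))^2$, keep only the pairs $(0,1)$ and $(0,2)$. This gives
$$\operatorname{Var}g\ge e^{-2}\Big(\lambda\gamma^2+\frac{\lambda^2}2\big(2\gamma+\lambda r(2)\big)^2\Big)\ge\frac{\lambda\gamma^2+\lambda^4}C.$$
On the other hand, $|g-\mathbb Eg|\le C(Y+1)$ and $|g-\mathbb Eg|^3\le4(|g_0|^3+\mathbb E|g_0|^3)$. Summing against the Poisson weights,
$$\mathbb E\big[|g-\mathbb Eg|^3e^{|g-\mathbb Eg|}\big]\le C(\lambda|\gamma|^3+\lambda^5)\le C\operatorname{Var}g.$$
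Since $\operatorname{Var}g\le C$, Taylor's formula yields (18).

**The case $\lambda>1$.** Let $\tau=t\max(1,\lambda/M)$, $F=F_{\lambda,\tau}(Y)$ and $a=c-\lambda/(\lambda+t)$. Then
$$\theta\tilde g=\text{const}+\theta aY+\eta F,\qquad0<\eta\le\theta(1+2t\theta^2).$$
By (5) and Lemma 5, $|a|\sqrt\lambda\le\sqrt{\operatorname{Var}g}+C$. Together with (15), this gives
$$1+\lambda a^2\le C\operatorname{Var}g.\tag{19}$$
We also have
$$\|\tilde g-g\|_2\le C/M\le C\theta^2.\tag{20}$$
Only $\lambda>M$ needs checking. On $\{Y\ge\lambda/2\}$, (6) gives $|\tilde g-g|\le(2t/M)F_{\lambda,t}(Y)$. The complement has probability at most $e^{-M/8}$, and there $|\tilde g-g|\le CF_{\lambda,t}(Y)$. So (20) follows from Cauchy–Schwarz and the fourth moment bound of Lemma 5.

For $|b|\le\theta|a|$, define
$$\Psi(b)=\log\mathbb E\exp\big(\eta(F-\mathbb EF)+b(Y-\lambda)\big).$$
We have $\lambda/\tau\le M/t$ and $1/\eta\ge1/\theta-C\ge\log M+K-C$. So Lemma 5 applies to $(\lambda,\tau,\eta)$ when $K$ is large. Expand the exponential in $\eta$, and bound the remainders using $\max(1,e^{\eta(F-\mathbb EF)})\le e^{\eta F}$. This gives
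$$\Psi(0)=\frac{\eta^2}2\operatorname{Var}F+O(\theta^3),\qquad\Psi'(0)=\eta\operatorname{Cov}(F,Y)+O(\theta^2\sqrt\lambda).\tag{21}$$

Next, $\Psi''(b)$ is the variance of the law with weights proportional to
$$\frac{(\lambda e^{b+\eta})^x}{x!}\,(x+\tau)^{-\eta(\lambda+\tau)}.\tag{22}$$
We absorb $b$ into the Poisson mean. Choose $\mu$ and $\eta'$ with
$$\log\frac\mu\lambda=b+\eta\,\frac{\mu-\lambda}{\mu+\tau},\qquad\eta'=\eta\,\frac{\lambda+\tau}{\mu+\tau}.$$
For $\mu\in[\lambda/2,2\lambda]$ we have $|\mu-\lambda|\le\mu+\tau$, and $|b|+\eta\le\log2$ when $K$ is large. So the intermediate value theorem provides a solution with $|\log(\mu/\lambda)|\le|b|+\eta\le C\theta$.

Since $\mu e^{\eta'}=\lambda e^{b+\eta}$, the law (22) is exactly $\operatorname{Poi}(\mu)$ tilted by $e^{\eta'F_{\mu,\tau}}$. Also $\mu\ge1/2$, $\mu/\tau\le2M/t$ and $1/\eta'\ge1/\theta-C$. Hence Lemma 5 applies to $(\mu,\tau,\eta')$ when $K$ is large. Let $Y'\sim\operatorname{Poi}(\mu)$ and $W=e^{\eta'F_{\mu,\tau}(Y')}$. From $0\le W-1\le\eta'F_{\mu,\tau}(Y')W$ we get
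$$\mathbb EW=1+O(\theta),\qquad\mathbb E[(Y'-\mu)W]=O(\theta\sqrt\mu),\qquad\mathbb E[(Y'-\mu)^2W]=\mu(1+O(\theta)).$$
Therefore $\Psi''(b)=\lambda(1+O(\theta))$ for all $|b|\le\theta|a|$. With (21), Taylor's formula in $b$ gives
$$\log\mathbb Ee^{\theta(\tilde g-\mathbb E\tilde g)}=\Psi(\theta a)=\frac{\theta^2}2\operatorname{Var}\tilde g+O\big(\theta^3(1+\lambda a^2)\big).$$
By (19) and (20), $\theta|\mathbb E\tilde g-\mathbb Eg|\le C\theta^3\operatorname{Var}g$ and $|\operatorname{Var}\tilde g-\operatorname{Var}g|\le C\theta^2\operatorname{Var}g$. Applying (19) to the remaining error term proves (18). ∎
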